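# Solving bilevel variational inequalities from linear measurements: a necessary and sufficient compactness condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection methods for bilevel variational inequalities converge strongly in Hilbert space, but each of their steps handles infinitely many coordinates. We determine when convergence is possible for methods that read only finitely many linear functionals of operator values per step. The space is separable and infinite-dimensional, the lower-level operator is inverse strongly monotone, and the upper-level operator is strongly monotone and Lipschitz continuous. Suppose that the solution is known to lie in a set $K$. If countably many compact sets cover $K$, then a truncated projection method, with dimensions fixed in advance, converges strongly. Otherwise no method of this kind, even an adaptive and randomized one with exact data, guarantees weak convergence to the solution with any fixed probability above $1/2$. Moreover, every such method fails almost surely to converge strongly on some uniquely solvable linear equation with a compact positive operator. On a fixed feasible set, strong convergence for all admissible lower-level operators is attainable exactly when that set is boundedly compact.

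**MSC:** 65K15; 47J20; 65J20; 68Q17

**Keywords:** bilevel variational inequalities; projection method; strong convergence; discretization; randomized methods; σ-compactness

## 1 Introduction

Throughout, $\mathcal H$ is an infinite-dimensional separable real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $\Pr_C$ is the metric projection onto $C$. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. For $G:\mathcal H\to\mathcal H$, put

$$\operatorname{Sol}(G,C)=\{y\in C:\langle G(y),z-y\rangle\ge0\ \ \forall z\in C\}.$$

Given a second map $F:\mathcal H\to\mathcal H$, the *bilevel variational inequality* (BVI) asks for

$$x^*\in\operatorname{Sol}(G,C)\quad\text{with}\quad\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in\operatorname{Sol}(G,C).$$

Gradient maps give bilevel convex minimization. The choice $F(x)=x$ gives the minimum-norm problem, which includes constrained linear least squares.

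Anh, Kim and Muu [1] solved (BVI) in Euclidean space with two nested loops. Anh, Long and Anh [2] removed the inner loop and passed to Hilbert space. Their scheme, an instance of Yamada's hybrid steepest descent method [3], is

$$\begin{cases}y^k=\Pr_C(x^k-\lambda G(x^k)),\\ x^{k+1}=y^k-\mu\alpha_kF(y^k).\end{cases}\tag{1.1}$$

For suitable parameters they proved $x^k\to x^*$ under the following conditions, which we adopt, with $\eta,\beta,L>0$.

- (A₁) $\langle G(x)-G(y),x-y\rangle\ge\eta\|G(x)-G(y)\|^2$ on $\mathcal H$, and $\langle F(x)-F(y),x-y\rangle\ge\beta\|x-y\|^2$ on $C$.
- (A₂) $F$ is $L$-Lipschitz continuous on $\mathcal H$.
- (A₃) $\operatorname{Sol}(G,C)\neq\emptyset$.

The solution $x^*$ then exists and is unique. In [2] the map $F$ is defined only on $C$; such a map extends to $\mathcal H$ as $F\circ\Pr_C$.

Later work gives rates for gap functions, in finite dimensions [4] and in Hilbert space [5, 6]. Zhang *et al.* [7] showed that zero-respecting methods cannot approximate the bilevel optimal value within a uniformly bounded number of steps. This still permits convergence on each individual problem.

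The Hilbert space results treat an evaluation of $G$, $F$ or $\Pr_C$ as one operation, whereas a discretization sees finitely many coordinates of the result. One can truncate every evaluation in (1.1) to $n$ coordinates, let $n\to\infty$, and then let $k\to\infty$. This recovers $x^*$, but it brings back an inner loop. *Can the two limits be merged, by any rule at all?*

Seidman [8] showed that least-squares projection can diverge for ill-posed linear equations. The behaviour of Galerkin-type schemes for linear problems is studied further in [9, 10]. These results concern particular kinds of schemes. Bakushinskii's impossibility theorem [11] concerns noisy data with unknown noise level. The closest result on arbitrary algorithms is due to Ben-Artzi *et al.* [12]: general boundedly invertible linear systems, read deterministically through matrix entries, require two limits. It does not apply here, because an invertible linear operator satisfying (A₁) is coercive, and Galerkin's method then converges.

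We consider all methods that read finitely many inner products of operator values per step. The evaluation points and test vectors may be arbitrary, adaptive and random. Under (A₁)-(A₃) we prove the following.

1. Let $K\subset\mathcal H$ be any set known to contain $x^*$. A strongly convergent method exists if and only if countably many compact sets cover $K$. In that case a nonadaptive truncation of (1.1) with vanishing steps suffices. In the other case even weak convergence cannot be guaranteed with a fixed probability above $1/2$, already for linear equations of the second kind (Theorem 4.2).
2. If $C$ contains the unit ball, every method fails almost surely to converge strongly on some problem with affine $G$ and a unique lower-level solution. On another problem with affine $G$, it fails almost surely to converge weakly to any lower-level solution (Theorem 4.3).
3. For fixed and completely known $C$ and $F$, strong convergence for all admissible $G$ is attainable if and only if $C$ is boundedly compact (Corollary 4.4). These are exactly the feasible sets on which weak and strong convergence of sequences coincide.

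The main contribution is the necessity. The sufficiency uses the step-size conditions of iterative regularization [13], with a coupling of parameter and approximation error that is familiar for monotone equations [14]. Several ideas in the negative part also have precedents. Baire-class arguments in regularization go back to Vinokurov [15]. Conditioning a Gaussian measure on adaptive measurements is standard in information-based complexity [16]. Probabilistic obstructions to convergence in one limit appear, for spectral problems, in [17].

Section 2 defines the class of methods, collects known tools and states the algorithm. Section 3 proves its convergence, and Section 4 proves the converse results.

## 2 Preliminaries

Fix an orthonormal basis $(e_i)$ of $\mathcal H$, and let $P_n$ be the orthogonal projection onto the span of $e_1,\dots,e_n$. Open balls are written $B(c,r)$.

**Definition 2.1** A *measurement* is a number $\langle\Phi(z),v\rangle$ with $\Phi\in\{F,G,\Pr_C\}$ and $z,v\in\mathcal H$. A *discrete method* first draws a seed $s$ uniformly from $[0,1]$. At step $k$ it selects a measurement, reads its exact value, and announces a point $z^k\in\mathcal H$. Selections and announcements are everywhere defined Borel functions of $s$ and of the values read so far.

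No computability is required. The functions may depend on $\eta,\beta,L$ and on any a priori information common to the problems considered. An iteration with finitely many measurements per iterate fits the definition, by repeating the current iterate until the next one is ready.

**Definition 2.2** A set is *σ-bounded* if it is contained in a countable union of norm-compact sets. A *problem of the second kind* is an instance of (BVI) with

$$C=\mathcal H,\qquad G(z)=Az-b,\qquad F(z)=z-a,\tag{2.1}$$

where $A$ is self-adjoint, $0\preceq A\preceq I$, $b\in\operatorname{ran}A$, $\dim\ker A\le1$, and $A-\kappa I$ is compact for some $\kappa>0$.

Such problems satisfy (A₁)-(A₃) with $\eta=\beta=L=1$. We use three known results.

**Lemma 2.3** (see [18]) *Let $a_k\ge0$ and $a_{k+1}\le(1-\gamma_k)a_k+\gamma_k\delta_k$, where $\gamma_k\in(0,1)$, $\sum\gamma_k=\infty$ and $\limsup\delta_k\le0$. Then $a_k\to0$.*

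**Lemma 2.4** (Kechris, Saint Raymond; see [19, Section 21.F]) *A Borel subset of $\mathcal H$ that is not σ-bounded contains a set that is closed in $\mathcal H$ and homeomorphic to $\mathbb N^{\mathbb N}$. No nonempty relatively open subset of such a set has compact closure.*

**Lemma 2.5** (see [20]) *Let $\mathcal X$ be a separable Hilbert space.*

(a) *Every Borel probability measure on $\mathcal X$ is carried by a countable union of compact sets.*

(b) *Let $\gamma$ be a centered Gaussian measure on $\mathcal X$. For $c\in\mathcal X$, the measure $e^{\langle c,\omega\rangle}\gamma(d\omega)$ is a constant multiple of a translate of $\gamma$. The functions $e^{\langle c,\cdot\rangle}$ span a dense subspace of $L^1(\gamma)$.*

The following method truncates each evaluation in (1.1) and lets the step size vanish.

**Algorithm 2.6** (Truncated projection algorithm)

*Step 0.* Set $x^0=0$ and $k=0$. Choose nondecreasing positive integers $n_k$, put $\Pi_k=P_{n_k}$, and choose positive numbers $\alpha_k,\lambda_k$ with

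$$\sum_k\alpha_k=\infty,\qquad \alpha_k/\lambda_k\to0,\qquad\lambda_k^2/\alpha_k\to0.\tag{2.2}$$

*Step 1.* Compute

$$\begin{cases}y^k=\Pi_k\Pr_C\big(x^k-\lambda_k\Pi_kG(x^k)\big),\\ x^{k+1}=y^k-\alpha_k\Pi_kF(y^k).\end{cases}$$

Increase $k$ by one and repeat Step 1.

Iteration $k$ uses $3n_k$ measurements, all at finitely supported points. Conditions (2.2) imply $\lambda_k\to0$ and $\alpha_k\to0$. They hold for $\lambda_k=(k+1)^{-1/2}$ and $\alpha_k=(k+1)^{-3/4}$.

## 3 Convergence results

Only the solution has to be well approximated by the subspaces. No compatibility of $C$, $F$ or $G$ with the basis is needed.

**Theorem 3.1** *Assume* (A₁)-(A₃), *and put $\varepsilon_k=\|x^*-\Pi_kx^*\|$. If $\varepsilon_k^2/\alpha_k\to0$, then the sequence $(x^k)$ of Algorithm 2.6 converges strongly to $x^*$.*

*Proof* Put $w^k=\Pr_C(x^k-\lambda_k\Pi_kG(x^k))$, $g=G(x^*)$, and

$$r_k=\|x^k-x^*\|,\qquad d_k=\|x^k-w^k\|,\qquad\Delta_k=\eta\|G(x^k)-g\|^2+\langle g,w^k-x^*\rangle.$$

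Both terms of $\Delta_k$ are nonnegative. Below, $o(\alpha_k)$ denotes sequences that do not depend on the iterates.

The variational characterization of the projection gives

$$\|w^k-x^*\|^2\le r_k^2-d_k^2-2\lambda_k\langle G(x^k),\Pi_kw^k-\Pi_kx^*\rangle.$$

Since $\Pi_kx^k=x^k$, we have $\|\Pi_kw^k-x^k\|\le d_k$. By (A₁), the last inner product is therefore at least $\Delta_k-M_k(d_k+\varepsilon_k)$, where

$$M_k=\|G(x^k)\|+\|g\|\le2\|g\|+r_k/\eta.$$

Using $2\lambda_kM_k(d_k+\varepsilon_k)\le\frac12d_k^2+\frac12\varepsilon_k^2+4\lambda_k^2M_k^2$, we obtain

$$\|w^k-x^*\|^2\le r_k^2-\tfrac12d_k^2-2\lambda_k\Delta_k+o(\alpha_k)(1+r_k^2).\tag{3.1}$$

Next, $x^{k+1}=\Pi_k(w^k-\alpha_kF(y^k))$, so

$$r_{k+1}^2\le\|w^k-x^*-\alpha_kF(y^k)\|^2+\varepsilon_k^2.$$

We have $\|y^k-x^*\|\le\|w^k-x^*\|+\varepsilon_k$, whence $\|F(y^k)\|^2=O(1+r_k^2)$. Also $\|y^k-w^k\|\le d_k$. As $w^k\in C$, conditions (A₁) and (A₂) yield

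$$2\langle F(y^k),w^k-x^*\rangle\ge\beta\|w^k-x^*\|^2+2\langle F(x^*),w^k-x^*\rangle-L^2d_k^2/\beta.$$

Combining these estimates with (3.1), we get for large $k$

$$r_{k+1}^2\le(1-\tfrac12\beta\alpha_k)r_k^2+\alpha_k\delta_k+o(\alpha_k),\tag{3.2}$$

where

$$\delta_k=-2\langle F(x^*),w^k-x^*\rangle-\frac{d_k^2/4+\lambda_k\Delta_k}{\alpha_k}.$$

By (3.1), $\delta_k\le4\|F(x^*)\|(1+r_k)$ for large $k$. Hence $r_{k+1}^2\le(1-\frac14\beta\alpha_k)r_k^2+M\alpha_k$ for a constant $M$ and large $k$. It follows that $(x^k)$ and $(w^k)$ are bounded.

Suppose that $\delta_k\ge\delta>0$ along a subsequence. We may assume $w^k\rightharpoonup\bar x\in C$ along it. The fraction in $\delta_k$ is then bounded, so $d_k\to0$ and $\Delta_k\to0$ by (2.2). Thus

$$x^k\rightharpoonup\bar x,\qquad G(x^k)\to g,\qquad\langle g,\bar x-x^*\rangle=0.$$

Moreover, $\eta\|G(x^k)-G(\bar x)\|^2\le\langle G(x^k)-G(\bar x),x^k-\bar x\rangle\to0$, so $G(\bar x)=g$. For $z\in C$ it follows that $\langle G(\bar x),z-\bar x\rangle=\langle g,z-x^*\rangle\ge0$. Hence $\bar x\in\operatorname{Sol}(G,C)$, and $\delta\le-2\langle F(x^*),\bar x-x^*\rangle\le0$, a contradiction.

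Therefore $\limsup\delta_k\le0$, and Lemma 2.3 applied to (3.2) gives $r_k\to0$. □

**Remark 3.2** The hypothesis cannot be weakened to $\varepsilon_k^2=O(\alpha_k)$. Take $\|x^*\|=1$, $C=\mathbb Rx^*$, $G=0$ and $F(x)=x-x^*$. The numbers $c_k=\langle x^k,x^*\rangle$ satisfy

$$c_{k+1}=(1-\varepsilon_k^2)\big((1-\alpha_k)c_k+\alpha_k\big).$$

If $\varepsilon_k^2\ge c\alpha_k$ with $c>0$, then $c_k\to1$ would force $c_{k+1}-c_k\le-c\alpha_k/2$ for large $k$. This contradicts $\sum\alpha_k=\infty$.

**Remark 3.3** The restriction to linear measurements matters for the next section. A method that can also read $\|G(z)\|$, $\|F(z)\|$ and $\|\Pr_C(z)\|$ controls its truncation errors by Parseval's identity. It can then perform step $k$ of (1.1) with error at most $\alpha_k^2$. That step is a contraction with factor $1-\tau\alpha_k$ for some $\tau>0$ [2, (3.2)], so Lemma 2.3 preserves strong convergence. The same applies whenever the structure of the operators supplies computable tail bounds that tend to zero.

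## 4 Nonconvergence results

Fix a discrete method. It can be run on (2.1) for any triple $(A,b,a)$ with $A$ bounded and self-adjoint, positive or not. Its output may depend discontinuously on the data. We first restore a form of continuity by averaging over random problems.

For orthonormal vectors $v_1,v_2,\dots$, put

$$t_j=\big(\langle Av_1,v_j\rangle,\dots,\langle Av_j,v_j\rangle,\langle b,v_j\rangle,\langle a,v_j\rangle\big)\in\mathbb R^{j+2}.\tag{4.1}$$

The data $t_1,\dots,t_j$ determine every measurement whose two vectors lie in the span of $v_1,\dots,v_j$. Apply the Gram-Schmidt process to the vectors $z,v$ of the successive measurements. When a vector already lies in the current span, use instead the first $e_i$ outside that span. Then $v_j$ is a Borel function of $(s,t_1,\dots,t_{j-1})$, and $z^k$ is a Borel function of $(s,t_1,\dots,t_{2k})$. These functions are defined, and the $v_j$ are orthonormal, for all values of the arguments.

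Give the arguments of $v_j$ a probability measure equivalent to Lebesgue measure, and apply Lemma 2.5(a) to its image under $v_j$. The linear span of a σ-compact set is σ-compact. Hence there is a σ-compact linear subspace $\Sigma$, depending only on the method, such that

$$v_j(s,t_1,\dots,t_{j-1})\in\Sigma\quad\text{for all }j\text{ and Lebesgue-almost all arguments}.\tag{4.2}$$

Let $\mathcal X$ be the Hilbert space of pairs $\omega=(W,\zeta)$, where $W$ is a self-adjoint Hilbert-Schmidt operator and $\zeta\in\mathcal H$. Let $\gamma$ be a centered Gaussian measure on $\mathcal X$ with injective covariance. By scaling, $\gamma(\|W\|\le\frac12)$ can be made as close to $1$ as we wish. Let $\mathbb P$ be the joint law of the independent variables $s$ and $\omega$.

A *family* is a continuous affine map $\theta:\omega\mapsto(A,b,a)$. Running the method on it gives random points $z_\theta^k$. We write $\theta_m\to\theta$ if, for every $\omega$ and every $v\in\mathcal H$,

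$$A_mv\rightharpoonup Av,\qquad b_m\rightharpoonup b,\qquad a_m\rightharpoonup a.$$

A family is *regular* if the map $\omega\mapsto(t_1,\dots,t_j)$ is onto for every finite orthonormal system $v_1,\dots,v_j$ in $\Sigma$. We shall use the following sufficient condition.

> (R) The linear part of $\theta$ is $(W,\zeta)\mapsto(T^*WT,\ T^*WTx,\ T'\zeta)$, where $T'$ is invertible, $x\notin\Sigma$, and $T$ is injective on $\Sigma+\mathbb Rx$.

Indeed, $Tv_1,\dots,Tv_j,Tx$ are then linearly independent, so $W$ can realize any symmetric bilinear form on their span. The data involving $a$ are prescribed separately through $\zeta$.

**Lemma 4.1** *Let $\theta_m\to\theta$, where $\theta$ is regular. For every $k$, every bounded Borel function $\psi:\mathcal H\to\mathbb R$ and every $\chi\in L^1(\mathbb P)$,*

$$\mathbb E\big[\chi\,\psi(z^k_{\theta_m})\big]\to\mathbb E\big[\chi\,\psi(z^k_\theta)\big].$$

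*Proof* Fix a translate $\gamma'$ of $\gamma$. Fix also a seed for which (4.2) holds for almost all data; almost every seed has this property.

Consider first an arbitrary family. For $t=(t_1,\dots,t_j)$, let $X_t(\omega)$ be the data (4.1) computed with the frozen vectors $v_1,v_2(t_1),\dots,v_j(t_1,\dots,t_{j-1})$. Under $\gamma'$ this is a Gaussian vector. Let $O_j$ be the set of $t$ for which its covariance is nonsingular. Membership in $O_j$ does not depend on $t_j$, and it implies $(t_1,\dots,t_{j-1})\in O_{j-1}$.

For $t\in O_j$, let $\rho(t)$ be the density of $X_t$ evaluated at $t$, and let $\gamma'_t$ be the Gaussian conditional law of $\omega$ given $X_t=t$. Put $\rho=0$ outside $O_j$. We claim that the data $\hat t(\omega)$ actually collected by the method satisfy

$$\int1_{O_j}(\hat t)\,\Psi(\hat t,\omega)\,\gamma'(d\omega)=\int_{O_j}\rho(t)\int\Psi(t,\omega)\,\gamma'_t(d\omega)\,dt\tag{4.3}$$

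for all Borel $\Psi\ge0$. For $j=1$ this is ordinary Gaussian conditioning. For the induction step, apply the formula for $j-1$. Once $t_1,\dots,t_{j-1}$ are fixed, the next datum is a fixed affine function of $\omega$. Condition $\gamma'_{(t_1,\dots,t_{j-1})}$ on this function. The marginal density times the conditional density is the joint density $\rho(t)$, which proves (4.3).

Thus, for every family, the law of $\hat t$ dominates $\rho(t)\,dt$. For the regular family $\theta$, each $O_j$ has full Lebesgue measure by (4.2). If the first $j-1$ data have an absolutely continuous law, then $\hat t\in O_j$ almost surely, and (4.3) shows that the first $j$ data have one too. By induction, $\int\rho_\theta=1$.

Now take $j=2k$. For each $t$, the Gaussian vectors $X_t$ of $\theta_m$ converge pointwise to that of $\theta$. Their means and covariances therefore converge, and $\rho_{\theta_m}\to\rho_\theta$ almost everywhere. By dominated convergence, $\int\min\{\rho_{\theta_m},\rho_\theta\}\to1$. Hence the laws of the data converge in total variation, and

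$$\int\psi(z^k_{\theta_m})\,d\gamma'\to\int\psi(z^k_\theta)\,d\gamma'.$$

Integrating over the seed and using Lemma 2.5(b), we obtain the assertion for $\chi=\chi_0(s)e^{\langle c,\omega\rangle}$ with $\chi_0$ bounded. These functions span a dense subspace of $L^1(\mathbb P)$. Since $\psi$ is bounded, the assertion follows for all $\chi$. □

We can now prove the main result.

**Theorem 4.2** *For an arbitrary set $K\subset\mathcal H$, the following are equivalent.*

(a) *$K$ is σ-bounded.*

(b) *Given parameters satisfying* (2.2), *there is a sequence $(n_k)$ for which Algorithm 2.6 converges strongly to $x^*$ on every problem that satisfies* (A₁)-(A₃) *and has $x^*\in K$.*

(c) *There are a discrete method and a number $\pi>1/2$ such that, on every problem of the second kind with $x^*\in K$, we have $z^k\rightharpoonup x^*$ with probability at least $\pi$.*

*If $K$ is a Borel set, they are also equivalent to the following.*

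(d) *There are a discrete method and a number $\pi>2/3$ such that, on every problem of the second kind with $x^*\in K$, the sequence $(z^k)$ converges weakly to some point of $\operatorname{Sol}(G,C)$ with probability at least $\pi$.*

*Proof* Assume (a), and cover $K$ by increasing compact sets $Q_k$. Since $P_n\to I$ uniformly on compact sets, we can choose increasing $n_k$ with $\|x-P_{n_k}x\|\le\alpha_k$ on $Q_k$. Theorem 3.1 gives (b). Clearly (b) implies (c) and (d).

Now assume (c), or assume (d) with $K$ Borel, and suppose that $K$ is not σ-bounded. Put $\vartheta=1/2$ in case (c) and $\vartheta=1/3$ in case (d). Scale $\gamma$ so that

$$q:=\pi\,\gamma(\|W\|\le\tfrac12)>1-\vartheta.$$

*Step 1: problems with a line of lower-level solutions.* The set $K'=K\setminus\Sigma$ is not σ-bounded. By the Lindelöf property, those points of $K'$ that have a σ-bounded neighbourhood in $K'$ form a σ-bounded set. Choose two distinct points $p_0,p_1\in K'$ outside this set, and put

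$$\ell=\|p_1-p_0\|,\qquad K_i=K'\cap B(p_i,\ell/4),\qquad U=B(0,3/\ell).$$

Neither $K_0$ nor $K_1$ is σ-bounded. The weakly continuous function

$$\psi(z)=\min\big\{1,\max\{0,\,2\ell^{-2}\langle z-p_0,p_1-p_0\rangle-\tfrac12\}\big\}$$

equals $i$ on $K_i$. Put $\varphi_k(\theta)=\mathbb E\,\psi(z_\theta^k)$.

For $(x,y)\in K_1\times K_0$ we have $\ell/2\le\|x-y\|\le3\ell/2$. Hence the hyperplane

$$H(x,y)=\{u:\langle u,x-y\rangle=1\}$$

meets $U$. For $u\in H(x,y)\cap U$, define $Rv=v-\langle u,v\rangle(x-y)$. Then $\|R\|\le6$ and $\ker R=\mathbb R(x-y)$. With $\kappa=1/54$, let $\theta(x,y,u)$ be the family

$$A=\kappa R^*(I+W)R,\qquad b=Ax=Ay,\qquad a=x+R^*\zeta.$$

For $\|W\|\le\frac12$ this is a problem of the second kind. Its lower-level solution set is the line through $x$ and $y$. Since $F(x)=-R^*\zeta$ is orthogonal to that line, $x^*=x\in K$.

*Step 2: a countable cover of $K_1\times K_0$.* In case (c), Fubini's theorem and Fatou's lemma give $\liminf_k\varphi_k(\theta(x,y,u))\ge q>\vartheta$.

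In case (d), the sequence $\psi(z^k)$ converges on an event of probability at least $q$. Hence $\limsup\varphi_k-\liminf\varphi_k\le1-q<1/3$. So either $\varphi_k\ge\vartheta$ for all large $k$, or $\varphi_k\le1-\vartheta$ for all large $k$.

Let $N$ be a positive integer, let $c$ belong to a fixed countable dense subset of $\mathcal H$, and let $r>0$ be rational with $B(c,2r)\subset U$. Define $Z^1(N,c,r)$ as the set of pairs $(x,y)\in K_1\times K_0$ such that $H(x,y)$ meets $B(c,r)$ and

$$\varphi_k(\theta(x,y,u))\ge\vartheta\quad\forall k\ge N\tag{4.4}$$

holds for all $u$ in a dense subset of $H(x,y)\cap B(c,2r)$. Define $Z^0(N,c,r)$ in the same way, with the inequality $\varphi_k\le1-\vartheta$.

For a given pair, apply Baire's theorem in $H(x,y)\cap U$. For some $N$, the set of $u$ satisfying one of the two conditions is somewhere dense. Thus every pair belongs to one of the countably many sets $Z^1$ or $Z^0$. In case (c), every pair belongs to one of the sets $Z^1$.

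*Step 3: compactness.* We claim that no set $Z^1(N,c,r)$ contains a sequence $(x_m,y_m)$ such that $y_m\to y\in K_0$ while $(x_m)$ has no strongly convergent subsequence.

Suppose that it does. Put $d_m=x_m-y_m$, and choose $u'_m\in H(x_m,y_m)\cap B(c,r)$. After passing to a subsequence,

$$d_m\rightharpoonup d,\qquad u_m'\rightharpoonup u',\qquad\|d_m\|^2\to\|d\|^2+\sigma,\qquad\sigma>0.$$

If $\langle u',d\rangle\ne1$, put $u_m=u'_m$. Otherwise $d\neq0$, and we put

$$u_m=u'_m+\frac r{\|d\|}\Big(d-\frac{\langle d,d_m\rangle}{\|d_m\|^2}\,d_m\Big).$$

The added vector is orthogonal to $d_m$ and has norm at most $r$. In both cases $u_m\in H(x_m,y_m)\cap B(c,2r)$ and $u_m\rightharpoonup u$ with $\langle u,d\rangle\neq1$. Indeed, in the second case

$$\langle u,d\rangle=1+\frac{r\|d\|\sigma}{\|d\|^2+\sigma}.$$

Moving $u_m$ by less than $1/m$ within $H(x_m,y_m)\cap B(c,2r)$, we may assume that $\theta_m=\theta(x_m,y_m,u_m)$ satisfies (4.4).

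The operator $\bar Rv=v-\langle u,v\rangle d$ is invertible, because $\langle u,d\rangle\ne1$. For all $v,v'$ we have $R_mv\rightharpoonup\bar Rv$, $R_m^*v\rightharpoonup\bar R^*v$, and, by expansion,

$$\langle R_mv,R_mv'\rangle\to\langle\bar Rv,\bar Rv'\rangle+\sigma\langle u,v\rangle\langle u,v'\rangle.$$

Since $W$ is compact, $\langle WR_mv,R_mv'\rangle\to\langle W\bar Rv,\bar Rv'\rangle$. Using $b_m=A_my_m$ and $y_m\to y$, we find that $\theta_m\to\bar\theta$, where $\bar\theta$ is given by

$$\bar A=\kappa\big(\bar R^*(I+W)\bar R+\sigma\langle u,\cdot\rangle u\big),\qquad\bar b=\bar Ay,\qquad\bar a=y+d+\bar R^*\zeta.$$

As $y\notin\Sigma$, condition (R) holds with $T=\sqrt\kappa\,\bar R$ and $T'=\bar R^*$. Lemma 4.1 and (4.4) give $\varphi_k(\bar\theta)\ge\vartheta$ for all $k\ge N$.

On the other hand, let $\|W\|\le\frac12$. Then $\bar A$ is invertible, $\bar A-\kappa I$ is compact, and $0\preceq\bar A\preceq I$ by passage to the limit. So $\bar\theta(\omega)$ is a problem of the second kind whose only lower-level solution is $y\in K$. Since $\psi(y)=0$, the hypothesis on the method gives $\limsup\varphi_k(\bar\theta)\le1-q<\vartheta$. This contradiction proves the claim.

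Likewise, no set $Z^0(N,c,r)$ contains a sequence $(x_m,y_m)$ such that $x_m\to x\in K_1$ while $(y_m)$ has no strongly convergent subsequence. The same construction now gives $\bar b=\bar Ax$ and $\bar a=x+\bar R^*\zeta$. It leads to $q\le\liminf\varphi_k(\bar\theta)\le1-\vartheta$, which is false.

*Step 4: conclusion.* In case (c), fix $y\in K_0$. By Step 3, each set $\{x:(x,y)\in Z^1(N,c,r)\}$ is relatively compact. By Step 2 these sets cover $K_1$. Hence $K_1$ is σ-bounded, a contradiction.

In case (d), the sets $K_i$ are Borel, and Lemma 2.4 provides closed sets $Y_i\subset K_i$ homeomorphic to $\mathbb N^{\mathbb N}$. By Step 2 and Baire's theorem in $Y_1\times Y_0$, the closure of one of the sets $Z^1$ or $Z^0$ contains a product $V_1\times V_0$ of nonempty relatively open sets $V_i\subset Y_i$.

Suppose that it is a set $Z^1$. Choose $y\in V_0$ and a sequence $(x'_m)$ in $V_1$ with no strongly convergent subsequence. Approximating $(x'_m,y)$ within $1/m$ by a pair in $Z^1$ contradicts Step 3. The case of $Z^0$ is symmetric. □

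For example, let $K$ be a Banach space continuously embedded in $\mathcal H$. By Baire's theorem, (a) holds exactly when the embedding is compact. In $L^2(0,1)$ it is therefore not enough to know that the solution is continuous. It is enough to know that it is Hölder continuous, even with unknown exponent and constant, since these functions form a σ-bounded set.

The proof above uses nonuniqueness at the lower level and a lower bound on the probability of success. The next theorem needs no such bound, and its first part has a unique solution.

**Theorem 4.3** *Let $C$ contain the closed unit ball, and let $F$ satisfy* (A₁) *and* (A₂). *Both may be completely known. For every discrete method there are two maps of the form $G(z)=Az-b$, with $A$ compact and self-adjoint, $0\preceq A\preceq I$, and with a zero in the unit ball, such that the following hold.*

(i) *For the first map, $A$ is injective, so $\operatorname{Sol}(G,C)=\{x^*\}$. Almost surely, $(z^k)$ does not converge strongly to $x^*$.*

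(ii) *For the second map, almost surely $(z^k)$ does not converge weakly to any point of $\operatorname{Sol}(G,C)$.*

*Proof* The method can compute the measurements of $F$ and $\Pr_C$ itself. We therefore regard it as a method for triples $(A,b,a)$ that ignores $a$. Write its subspace $\Sigma$ as an increasing union of compact sets $\Sigma_k$.

Let $E_1,E_2,\dots$ list the events of positive probability in a countable algebra that generates the Borel sets of $[0,1]\times\mathcal X$. Every Borel event $E$ of positive probability can be approximated by these, so $\mathbb P(E\mid E_j)>2/3$ for some $j$.

Split $\mathcal H=\mathcal H_0\oplus\mathcal H_1\oplus\mathcal H_2$ into infinite-dimensional orthogonal parts. Choose $p\in\mathcal H_0$ with $\|p\|\le\frac12$ outside the projection of $\Sigma$ onto $\mathcal H_0$. This is possible because that projection is σ-compact. Divide an orthonormal basis of $\mathcal H_1$ into infinite lists, one for each $j\ge1$, and put $\sigma_j=2^{-j-2}$. Let $(h_m)$ be an orthonormal basis of $\mathcal H_2$.

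*Step 1: resetting a coordinate of the solution.* We construct affine maps $\Lambda_k(z)=R_kz-c_k$, starting from $\Lambda_0(z)=z-p$. Each basis vector $f$ of $\mathcal H_1$ has a current *value* $\tau_f$ and a current *pin* $\hat f$. The pin is a basis vector with

$$\langle\Lambda_k(z),\hat f\rangle=\delta_f(\langle z,f\rangle-\tau_f),\qquad\delta_f\ge2^{-k}.$$

Initially $\tau_f=0$, $\hat f=f$ and $\delta_f=1$. At step $k\ge1$ we either keep $\Lambda_k=\Lambda_{k-1}$ or *reset* one vector $f$ to a value $\tau$. To reset, choose an unused $h=h_m$ and put

$$\Lambda_k(z)=\Lambda_{k-1}(z)+\langle z,h\rangle(\hat f-h)+2^{-k}(\langle z,f\rangle-\tau)h.\tag{4.5}$$

Then $h$ is the new pin of $f$, with factor $2^{-k}$. The component of the equation $\Lambda_k(z)=0$ along the old pin becomes, permanently,

$$\langle z,h\rangle=-\delta_f^{\rm old}\big(\langle z,f\rangle-\tau_f^{\rm old}\big).\tag{4.6}$$

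The used vectors $h$ are distinct, and so are the old pins. Hence $R_k$ is the sum of an orthogonal projection, a partial isometry, and an operator of norm at most $\sum_{l\ge1}2^{-l}$. Thus $\|R_k\|\le3$, and $\Lambda_k(z)$ converges strongly for each $z$ to a limit $\Lambda_\infty(z)=R_\infty z-c_\infty$.

For $k\le\infty$, a point $z$ is a zero of $\Lambda_k$ exactly when:

- its $\mathcal H_0$-component is $p$;
- $\langle z,h\rangle=0$ for unused $h$, and (4.6) holds for used $h$;
- $\langle z,f\rangle$ equals the last value of $f$, for each $f$ reset only finitely often.

In our construction, list $j$ will use only the values $0$ and $\sigma_j$, and at most one of its vectors will have a nonzero value at any time. Set $\langle z,f\rangle=0$ for the vectors reset infinitely often. This determines a zero $x$, and

$$\|x\|^2\le\tfrac14+2\sum_j\sigma_j^2+\tfrac1{64}\sum_{l\ge1}4^{-l}<1.$$

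The middle term accounts for the $\mathcal H_1$-component and for (4.6) at first resets. The last term accounts for later resets. If no vector is reset infinitely often, then $R_k$ is injective.

Fix a compact, injective, self-adjoint operator $D$ with $\|D\|\le\frac14$. Define the family $\theta_k$, for $k\le\infty$, by

$$A=R_k^*D(I+W)DR_k,\qquad b=R_k^*D(I+W)Dc_k=Ax,\qquad a=\zeta.$$

For $\|W\|\le\frac12$, the operator $A$ is compact, $0\preceq A\preceq I$, and $Az=b$ holds if and only if $\Lambda_k(z)=0$.

The family $\theta_k$ satisfies (R), with $T=DR_k$, whenever $\ker R_k\cap\Sigma=\{0\}$. Indeed, $x\notin\Sigma$ by the choice of $p$. If $R_k(v+\xi x)=0$ with $v\in\Sigma$, the $\mathcal H_0$-component gives $\xi=0$, and then $v=0$. In particular, $\theta_k$ is regular for finite $k$.

As $m\to\infty$ in (4.5), we have $\Lambda_k(z)\rightharpoonup\Lambda_{k-1}(z)$ for each $z$. Since $D$ is compact, the resulting families converge to $\theta_{k-1}$. Likewise $\theta_k\to\theta_\infty$ as $k\to\infty$.

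*Step 2: choosing the resets.* Each list has one *active* vector, initially its first. Assign the steps $k$ to the lists so that each list receives infinitely many. If step $k$ belongs to list $j$, whose active vector is $f$, put

$$\psi_k(z)=\min\{1,\max\{0,\langle z,f\rangle/\sigma_j\}\},\qquad\Gamma_k(\theta)=\mathbb E\big[\psi_k(z^k_\theta)\mid E_j\big].$$

Act as follows.

- If $\tau_f=0$ and $\Gamma_k(\theta_{k-1})<1/3$, reset $f$ to $\sigma_j$.
- If $\tau_f=\sigma_j$ and $\Gamma_k(\theta_{k-1})>2/3$, reset $f$ to $0$. In the construction for (i), also make the next vector of the list active. In the construction for (ii), the active vector never changes.
- Otherwise do nothing.

At a reset, choose $m$ so large that $|\langle v,h_m\rangle|\le4^{-k}$ for all $v\in\Sigma_k$ and

$$|\Gamma_l(\theta_k)-\Gamma_l(\theta_{k-1})|\le2^{-k}\qquad(l=1,\dots,k).$$

This is possible by compactness of $\Sigma_k$ and by Lemma 4.1.

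A nonzero $v\in\ker R_\infty$ has $\langle v,f\rangle\ne0$ for some $f$ that is reset infinitely often. The homogeneous form of (4.6) gives $|\langle v,h\rangle|\ge2^{-k}|\langle v,f\rangle|$ at each step $k$ at which $f$ is reset. By the choice of $h$, this excludes $v\in\Sigma$. So $\theta_\infty$ is regular, and Lemma 4.1 yields

$$|\Gamma_k(\theta_\infty)-\Gamma_k(\theta_{k-1})|\le2^{1-k}.\tag{4.7}$$

*Step 3: failure almost surely.* Let $E$ be the Borel event that $(z^k_{\theta_\infty})$ converges to a zero of $\Lambda_\infty$, strongly in case (i) and weakly in case (ii). Suppose that $\mathbb P(E)>0$, and choose $j$ with $q=\mathbb P(E\mid E_j)>2/3$. From now on $k$ runs through the steps of list $j$.

Suppose first that this list undergoes finitely many resets. Let $f$ be its final active vector. Every zero of $\Lambda_\infty$ has $\langle z,f\rangle=\tau_f$. If $\tau_f=0$, then $\limsup\Gamma_k(\theta_\infty)\le1-q<1/3$. If $\tau_f=\sigma_j$, then $\liminf\Gamma_k(\theta_\infty)\ge q>2/3$. By (4.7), either case triggers another reset, a contradiction.

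So the list undergoes infinitely many resets, of both types. By (4.7),

$$\limsup\Gamma_k(\theta_\infty)-\liminf\Gamma_k(\theta_\infty)\ge1/3.$$

However, $\psi_k(z^k_{\theta_\infty})$ converges on $E$. In case (ii) this holds because the active vector is fixed. In case (i) the active vectors tend weakly to zero while $z^k_{\theta_\infty}$ converges strongly, so their inner products tend to zero. The displayed difference is therefore at most $1-q<1/3$, again a contradiction.

Hence $\mathbb P(E)=0$. By Fubini's theorem, there is an $\omega$ with $\|W\|\le\frac12$ for which almost no seed succeeds. Take $G(z)=Az-b$ from $\theta_\infty(\omega)$. It is the gradient of a convex function that has a global minimizer in $C$. Thus $\operatorname{Sol}(G,C)$ consists of the zeros of $\Lambda_\infty$ in $C$. In case (i) each vector is reset at most twice, so $A$ is injective. □

Part (i) separates strong from weak convergence. If $C$ is the closed unit ball and $A$ is injective, the minimizers of $\frac12\langle Az,z\rangle-\langle b,z\rangle$ over $C\cap\operatorname{ran}P_n$ form a bounded minimizing sequence. They therefore converge weakly to $x^*$, and each is determined by finitely many measurements.

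Finally we fix the feasible set and the upper level. The case $F(x)=x$ is the minimum-norm problem of [2, Corollary 3.2].

**Corollary 4.4** *Fix a nonempty closed convex set $C$ and a map $F$ satisfying* (A₁) *and* (A₂), *both completely known. Consider all maps $G$ satisfying* (A₁) *with $\eta=1$ and* (A₃). *The following are equivalent.*

(a) *Every bounded subset of $C$ is relatively compact.*

(b) *Some deterministic discrete method converges strongly to $x^*$ for every such $G$.*

(c) *For some $\pi>2/3$, some discrete method converges weakly to a point of $\operatorname{Sol}(G,C)$ with probability at least $\pi$, for every such $G$.*

*Proof* Under (a) the set $C$ is σ-bounded, so Theorem 4.2 with $K=C$ gives (b). Clearly (b) implies (c).

Assume (c). Given a problem of the second kind with solution in $C$, run the method on its map $G$, together with the fixed $C$ and $F$. Since $G$ is the gradient of a convex function and has a zero in $C$, the set $\operatorname{Sol}(G,C)$ is nonempty and consists of zeros of $G$. Hence condition (d) of Theorem 4.2 holds for $K=C$, and $C$ is σ-bounded.

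By Baire's theorem, $C\cap B(x,r)$ is relatively compact for some $x\in C$ and $r>0$. By convexity, every bounded subset of $C$ lies in a dilation of this set about $x$. This proves (a). □

## References

1. Anh, PN, Kim, JK, Muu, LD: An extragradient method for solving bilevel variational inequalities. J. Glob. Optim. **52**, 627-639 (2012)
2. Anh, TTH, Long, LB, Anh, TV: A projection method for bilevel variational inequalities. J. Inequal. Appl. **2014**, 205 (2014)
3. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473-504. Elsevier, Amsterdam (2001)
4. Samadi, S, Yousefian, F: Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. arXiv:2307.12511
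5. Cortild, D, Marschner, M, Staudigl, M: Regularization methods for solving hierarchical variational inequalities with complexity guarantees. arXiv:2512.20772
6. Boţ, RI, Chenchene, E, Csetnek, ER, Hulett, DA: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819
7. Zhang, H, Chen, L, Xu, J, Zhang, J: Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530
8. Seidman, TI: Nonconvergence results for the application of least-squares estimation to ill-posed problems. J. Optim. Theory Appl. **30**, 535-547 (1980)
9. Caruso, N, Michelangeli, A, Novati, P: On general convergence behaviours of finite-dimensional approximants for abstract linear inverse problems. arXiv:1811.08195
10. Arendt, W, Chalendar, I, Eymard, R: Galerkin approximation of linear problems in Banach and Hilbert spaces. arXiv:1908.03326
11. Bakushinskii, AB: Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. USSR Comput. Math. Math. Phys. **24**(4), 181-182 (1984)
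12. Ben-Artzi, J, Colbrook, MJ, Hansen, AC, Nevanlinna, O, Seidel, M: Computing spectra: on the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280
13. Bakushinskii, AB, Polyak, BT: On the solution of variational inequalities. Sov. Math. Dokl. **15**, 1705-1710 (1974)
14. Alber, Y, Ryazantseva, I: Nonlinear Ill-Posed Problems of Monotone Type. Springer, Dordrecht (2006)
15. Vinokurov, VA: The concept of regularizability of discontinuous mappings. Zh. Vychisl. Mat. Mat. Fiz. **11**, 1097-1112 (1971)
16. Traub, JF, Wasilkowski, GW, Woźniakowski, H: Information-Based Complexity. Academic Press, New York (1988)
17. Colbrook, MJ, Mezić, I, Stepanenko, A: Limits and powers of Koopman learning. arXiv:2407.06312
18. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
19. Kechris, AS: Classical Descriptive Set Theory. Springer, New York (1995)
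20. Bogachev, VI: Gaussian Measures. American Mathematical Society, Providence (1998)
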